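# What a Principal Can Notice: Strongly Robust Equilibria in General Competing Mechanism Games

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks which allocations of a general competing mechanism game are strongly robust, so that a deviating principal gains in no continuation equilibrium. Types and decisions are finite, the prior has full support, and three or more agents have separable utilities. Mechanisms are continuous and publicly observed, and principals can costlessly impose penalties of any size on agents. In this setting, a principal's message to himself can commit him to react to a rival's non-contractible action, provided that the action reverses one of his own preferences. For two principals, I characterize the strongly robust allocations by a preference-reversal condition and a lower bound on utility, both stated in terms of direct mechanisms. The characterization is exact under complete information, and under incomplete information it leaves open only ties at the bound. In a complete-information oligopoly with concave profits, linear interaction and money burning, every individually rational collusive price profile is strongly robust, but no allocation in which all firms restrict output is. With three principals, the set of strongly robust allocations need not be semialgebraic, even under complete information.

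## 1 Introduction

Folk theorems for competing mechanisms rely on agents who report deviations (Yamashita (2010), Peters and Troncoso-Valverde (2013)). Typically nothing compels the agents to do so. If the others stay silent, each is content to stay silent, and the deviator goes unpunished. Strong robustness (Epstein and Peters (1999), Han (2007)) rules out such threats by requiring that a deviation fail in every continuation equilibrium.

Han (2023) studies *general* mechanisms, in which the principal sends a message to himself alongside the agents' messages. He introduces robust perfect Bayesian equilibrium (robust PBE), which lets the deviator select the communication with himself but not with his rivals. For agents with separable utilities, he shows that its allocations are the Bayesian incentive compatible (BIC) ones that give every principal at least his minmax value. He also notes that neither the strongly robust allocations nor their lower utility bound has been identified.

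### 1.1 Motivation

Separability appears to leave no room for a strongly robust threat. An agent's incentives toward one principal do not depend on what any other principal does, so after a deviation the agents can always carry on as before.

However, a general mechanism has one participant whose utility need not be separable: the principal. Han uses the principal's own message to give a deviator flexibility. I ask what it gives to a principal who does *not* deviate. Can he detect a rival's deviation by talking to himself, and which allocations can he enforce in this way?

Consider a firm that commits to a high price but retains one option: it may cut the price if it also burns money. The amount burnt makes the firm indifferent while its rival's price is high. If the rival cuts its price, the option becomes strictly attractive. The firm's agents are penalized if they fail to predict that the option is used, and their prediction triggers a price war. The punishment now occurs in every continuation equilibrium, although no contract mentions the rival and no agent need care about prices.

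### 1.2 Main Results

All results concern the environment of Section 2. It has finite types and decisions, a full-support prior, at least three agents with separable utilities, continuous and publicly observed mechanisms, and unrestricted penalties on agents.

Theorem 1 treats two principals, allowing correlated types and interdependent values. A strongly robust allocation must meet two conditions. First, a deviation cannot be profitable if it is *unnoticed*, meaning that it reverses no relevant preference of the rival or of the agents. Second, each principal must receive at least a value $W_j$. This value solves a finite-dimensional zero-sum game and can exceed Han's minmax value. The conditions are also sufficient if the second holds strictly.

Under complete information the two conditions are necessary and sufficient without qualification. A one-bit message from each principal to himself is then enough (Corollary 1).

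Theorem 2 treats an oligopoly with any number of firms, complete information, concave profits, linear interaction and money burning. Strong robustness eliminates no individually rational collusive price profile. It eliminates every allocation in which all firms restrict output. Robust PBE does not distinguish between these cases.

Theorem 3 shows that the general characterization has to stop at two principals. In a three-principal game of complete information, the set of strongly robust allocations is not semialgebraic. No finite combination of incentive constraints, maxima and minima over direct mechanisms can describe it.

Sections 2 and 3 give the model and the equilibrium notion. Section 4 develops the tools, Section 5 proves the theorems, and Section 6 discusses the assumptions.

### 1.3 Related literature

Han (2007) and Attar, Campioni and Piaser (2018) show that certain strongly robust equilibria in simple mechanisms survive deviations to complex ones. Han (2023) obtains strong robustness when principals do not care about one another's actions, or when communication with non-deviators has a unique outcome. These papers do not characterize the strongly robust allocations when principals' actions interact. Attar, Campioni, Mariotti and Pavan (2025) study private disclosures from principals to agents, which I do not allow.

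Cooperation is known to be enforceable when contracts can refer to realized profits (Fershtman, Judd and Kalai (1991)), to other contracts (Peters and Szentes (2012)), or to rivals' actions (Gudmundsson and Hougaard (2025)). The last paper is the closest. Its deviator also selects his best fixed point, and it has a counterpart of Lemma 1 and a two-player folk theorem. Reaction functions are freely available there. Here they must be generated by incentives, and this constraint drives the results. A related contrast between prices and quantities appears in strategic delegation (Fershtman and Judd (1987)).

The tools come from implementation theory. Lemma 2 is the monotonicity argument of Maskin (1999) and Jackson (1991), with mixed deceptions as in Serrano and Vohra (2010), and with rivals' actions in the role of the state. Lemma 3 adapts Abreu and Matsushima (1992), and I include its proof for completeness. Challenges backed by transfers are used by Chen, Kunimoto, Sun and Xiong (2022). Baliga, Corchón and Sjöström (1997) treat the designer as a player, in a model where he cannot commit.

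## 2 General Competing Mechanisms

There are $J\ge2$ principals and $I\ge3$ agents. Agent $i$ has a type $x_i$ in a finite set $X_i$. The common prior $F$ has full support on $X=\prod_iX_i$. Information is *complete* if $X$ is a singleton.

Principal $k$ has a finite set $Y_k$ of decisions. His action consists of a lottery over decisions and a penalty for each agent:
$$a_k=(y_k,t_k)\in A_k:=\Delta(Y_k)\times\mathbb R_+^I .$$
Agent $i$'s utility is $\sum_k u_{ik}(a_k,x)$, where $u_{ik}(a_k,x)=w_{ik}(y_k,x)-t_{ik}$. Principal $j$'s utility is $v_j(y_1,\dots,y_J,x)$. All players maximize expected utility. Penalties do not affect principals, but bounded payments that do affect them can be represented by lotteries over $Y_k$.

A *general mechanism* for principal $k$ consists of nonempty compact metric message spaces and a continuous map
$$\gamma_k:M_{0k}\times M_{1k}\times\dots\times M_{Ik}\to A_k .$$
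The principal himself chooses the message in $M_{0k}$, and I call him player $0$ of his mechanism. The mechanism is *standard* if $M_{0k}$ is a singleton. All finite mechanisms are allowed.

Principals offer mechanisms simultaneously. Everyone observes the offers, and then all messages are sent simultaneously. This is the second of the two timings described by Han (2023), and Section 6.1 treats the other. As in his model, messages may be mixed, and an agent randomizes independently across principals.

A *direct mechanism* is a map $\pi_k:X\to A_k$, and an *allocation* is a profile $\pi=(\pi_1,\dots,\pi_J)$. Write
$$U_{ik}(\pi_k\mid x_i)=\mathbb E[u_{ik}(\pi_k(x),x)\mid x_i],\qquad V_j(\pi)=\mathbb E[v_j(\pi(x),x)].$$
When $V_j$ has two arguments, the first is $j$'s own direct mechanism. Let $\Pi_k^B$ be the set of direct mechanisms in which truthful reporting is a Bayesian equilibrium for the utilities $u_{ik}$, and let $\Pi^B=\prod_k\Pi_k^B$. Han's minmax value is
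$$\underline V_j=\min_{\pi_{-j}\in\Pi^B_{-j}}\ \max_{\pi_j\in\Pi_j^B}V_j(\pi_j,\pi_{-j}).$$

## 3 Notion of Equilibrium

A *continuation equilibrium* at $\gamma=(\gamma_1,\dots,\gamma_J)$ is a Bayesian equilibrium of the message game. By Glicksberg (1952), a game with finitely many players, compact metric strategy spaces and continuous payoffs has a mixed equilibrium. Separability lets us treat each triple $(i,x_i,k)$ as a separate player, so continuation equilibria always exist.

**Definition 1.** A *strongly robust PBE* consists of a profile $\gamma^*$ and a continuation equilibrium at every profile of mechanisms, with the following property. For all $j$ and $\gamma_j$, no continuation equilibrium at $(\gamma_j,\gamma^*_{-j})$ gives $j$ more than the selected one at $\gamma^*$. Let $\Pi^*_{SR}$ be the set of allocations induced on the path of such equilibria.

Fix $\gamma_k$ and $\pi_{-k}$. Consider the game of sending messages to $\gamma_k$ alone, with utility $u_{ik}$ for agent $i$ and $v_k(\cdot,\pi_{-k}(x),x)$ for player $0$. Let $E_k(\gamma_k,\pi_{-k})$ be the set of direct mechanisms induced by its equilibria. This set is nonempty. It is contained in $\Pi_k^B$, because a type can always imitate another type.

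**Lemma 1.** $\pi\in\Pi^*_{SR}$ if and only if there is a profile $\gamma$ such that

(a) $\pi_k\in E_k(\gamma_k,\pi_{-k})$ for all $k$;

(b) for all $j$ and $\pi'\in\Pi^B$, if $\pi'_k\in E_k(\gamma_k,\pi'_{-k})$ for every $k\ne j$, then $V_j(\pi')\le V_j(\pi)$.

**Proof.** By separability, (a) says exactly that a continuation equilibrium at $\gamma$ induces $\pi$. For the same reason, every continuation equilibrium after a deviation by $j$ induces some $\pi'$ satisfying the hypothesis of (b). Conversely, every such $\pi'$ is induced by a continuation equilibrium in which $j$ has offered the direct mechanism $\pi'_j$ and agents report truthfully to him. ∎

Let $\Pi_B^*$ be the set of Nash equilibria of the game with strategy sets $\Pi_j^B$ and payoffs $V_j$.

**Proposition 1.** If all mechanisms offered in a strongly robust PBE are standard, its allocation belongs to $\Pi_B^*$.

**Proof.** For a standard mechanism, $E_k(\gamma_k,\pi_{-k})$ does not depend on $\pi_{-k}$. Hence (b) applies to $(\pi_j',\pi_{-j})$ for every $\pi'_j\in\Pi_j^B$. ∎

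Any strongly robust collusion must therefore come from the messages that principals send to themselves.

## 4 Noticing and punishing deviations

Throughout this section, fix a principal $k$.

### 4.1 Unnoticed deviations

Fix $\pi\in\Pi^B$. A *challenge* is an alternative to $\pi_k$ that does not tempt the challenger at $\pi$. The sets of challenges of agent $i$ and of the principal are
$$L_i=\{\rho:X_{-i}\to A_k\ :\ U_{ik}(\rho\mid x_i)\le U_{ik}(\pi_k\mid x_i)\text{ for all }x_i\},$$
$$L_0=\{\rho:X\to A_k\ :\ V_k(\rho,\pi_{-k})\le V_k(\pi)\}.$$
I regard a map on $X_{-i}$ as a direct mechanism that ignores $x_i$.

A *deception* $\sigma$ is a profile of maps $\sigma_i:X_i\to\Delta(X_i)$. For a direct mechanism $\rho$, let $\rho\sigma(x)$ be the expectation of $\rho(\hat x)$ when the reports $\hat x_i$ are drawn independently from $\sigma_i(x_i)$.

**Definition 2.** The pair $(\sigma,\pi'_{-k})$ is *unnoticed by $k$ at $\pi$* if
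$$U_{ik}(\rho\sigma\mid x_i)\le U_{ik}(\pi_k\sigma\mid x_i)\quad\text{for all agents }i,\text{ all }x_i\text{ and all }\rho\in L_i,\tag{1}$$
$$V_k(\rho\sigma,\pi'_{-k})\le V_k(\pi_k\sigma,\pi'_{-k})\quad\text{for all }\rho\in L_0.\tag{2}$$

Under complete information $\sigma$ is trivial and (1) always holds. Condition (2) then says that no action that was weakly worse than $\pi_k$ for principal $k$ has become strictly better.

**Lemma 2.** If $\pi_k\in E_k(\gamma_k,\pi_{-k})$ and $(\sigma,\pi'_{-k})$ is unnoticed by $k$ at $\pi$, then $\pi_k\sigma\in E_k(\gamma_k,\pi'_{-k})$.

**Proof.** Let $c$ be an equilibrium inducing $\pi_k$. Let the principal keep his strategy, and let type $x_i$ draw $\hat x_i$ from $\sigma_i(x_i)$ and play $c_i(\hat x_i)$. This profile induces $\pi_k\sigma$. Any fixed message of player $i\in\{0,\dots,I\}$, played against $c_{-i}$, induces some $\rho\in L_i$. Against the new profile it induces $\rho\sigma$, which is unprofitable by (1) or (2). ∎

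### 4.2 Punishments

A punishment may depend only on information that agents can be compelled to reveal. Following Abreu and Matsushima (1992), define partitions $\Psi_i^n$ of $X_i$, starting from $\Psi_i^0=\{X_i\}$. Two types $x_i,x_i'$ share a cell of $\Psi_i^n$ if
$$U_{ik}(\rho\mid x_i)-U_{ik}(\rho\mid x_i')$$
is the same for all $\Psi_{-i}^{n-1}$-measurable maps $\rho:X_{-i}\to A_k$. By induction, each partition refines its predecessor. Hence $\Psi^N=\Psi^{N+1}=:\Psi$ for some $N\ge1$. Let $\Pi_k^M$ be the set of $\Psi$-measurable members of $\Pi_k^B$.

Say that a standard mechanism *forces* $\mu$ if all of its equilibria induce $\mu$. Every constant direct mechanism can be forced.

**Lemma 3.** (i) Every set $E_k(\gamma_k,\pi_{-k})$ meets $\Pi_k^M$. (ii) Every $\mu\in\Pi_k^M$ is a limit of direct mechanisms that can be forced.

**Proof.** (i) Choose one representative type from each cell of each $\Psi_i$. Take an equilibrium of the game among the principal and the representatives, where all types in a cell use their representative's strategy. Each message of agent $i$ then induces a $\Psi_{-i}$-measurable map. Types in the same cell rank such maps alike, so every type is best responding.

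(ii) For each $i$ and $1\le n\le N$, choose a closed Euclidean ball of positive radius in the relative interior of the set of $\Psi_{-i}^{n-1}$-measurable maps $X_{-i}\to A_k$. Types in different cells of $\Psi_i^n$ have utilities with different linear parts on this set. The linear parts are not proportional, since each assigns $-1$ to a unit increase in the agent's penalty. Each type thus has a unique maximizer $\tau_i^n(x_i)$ on the ball, and two types have the same maximizer exactly when they share a cell of $\Psi_i^n$. Define the $\Psi$-measurable direct mechanism
$$\tau(x)=\sum_{n=1}^N\sum_{i=1}^I\alpha_n\,\tau_i^n(x_i)(x_{-i}),\qquad \alpha_n=\frac{\zeta^n}{I\sum_{m=1}^N\zeta^m}.$$

Let agents report cells of $\Psi$. Call a report *$n$-accurate* if it lies in the agent's true cell of $\Psi_i^n$. Suppose all reports are $(n-1)$-accurate, and agent $i$ replaces a report that is not $n$-accurate by the truth. The terms of $\tau$ below level $n$ do not change, and neither do the other agents' terms at level $n$. Her own term at level $n$ raises her expected utility by at least a fixed positive multiple of $\alpha_n$. The remaining terms change it by $O(\zeta\alpha_n)$. Fix $\zeta>0$ so small that every such correction gains at least some $\delta>0$.

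For $\varepsilon\in(0,1)$, let $\mu'=(1-\varepsilon)\mu+\varepsilon\tau$. When the others are truthful, a false cell report in $\mu'$ loses at least $\varepsilon\delta$. Let $B$ bound all differences in an agent's utility between values of $\mu'$. Choose $\eta\in(0,\varepsilon\delta)$ and an integer $H>2B/\eta$.

Ask each agent for $H+1$ cell reports $\psi_i^0,\dots,\psi_i^H$, and take the action
$$\varepsilon\,\tau(\psi^0)+\frac{1-\varepsilon}{H}\sum_{h=1}^H\mu'(\psi^h).$$
In addition, at the least $h$ with $\psi^h\neq\psi^0$, if there is one, every agent with $\psi_i^h\ne\psi_i^0$ pays a penalty $\eta$.

Consider any equilibrium. Since $\eta<\varepsilon\delta$, induction on $n$ shows that $\psi^0$ is $n$-accurate for all $n$, and hence truthful. Suppose that all reports before round $h$ are truthful and that some type lies in round $h$. She pays $\eta$ for sure. Let $q$ be the probability she assigns to another agent lying in round $h$. Correcting only her report in round $h$ gains at least
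$$\eta q+\frac{1-\varepsilon}{H}(\varepsilon\delta-2Bq)>0.$$
So all reports are truthful. The mechanism forces $\varepsilon\tau+(1-\varepsilon)\mu'$, which tends to $\mu$ as $\varepsilon\to0$. ∎

### 4.3 Alarm mechanisms

The next result is a converse to Lemma 2: everything that is noticed can be punished in every equilibrium. The main difficulty comes from false alarms. An alarm that is correlated with types can help the deviator, even if the punishment hurts him on average. The construction therefore makes the probability of punishment independent of types.

**Proposition 2.** Let $\pi\in\Pi^B$, and suppose that $\mu$ can be forced. There is a general mechanism $\gamma_k$ with $\pi_k\in E_k(\gamma_k,\pi_{-k})$ and the following property. For every $\pi'_{-k}$, each element of $E_k(\gamma_k,\pi'_{-k})$ equals, apart from penalties, either $\mu$ or
$$(1-p)\,\pi_k\sigma+p\,\mu,$$
where $p\in[0,1)$ is a constant and $(\sigma,\pi'_{-k})$ is unnoticed by $k$ at $\pi$.

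**Proof.** Let the standard mechanism $\beta$ force $\mu$. Let $\bar L_i$ be the compact set of challenges in $L_i$ whose penalties exceed the largest penalty in $\pi_k$ by at most one. The messages have the following components.

- Each agent sends a type report $\hat x_i$ and a message $m_i^\beta$ for $\beta$.
- Each player $i\in\{0,\dots,I\}$ either passes or names a challenge $\rho_i\in\bar L_i$. Passing is an isolated point of this choice set.
- Agents 1 and 2 send flags $f_1,f_2\in\{0,1\}$.
- Agent 3 sends a forecast $r\in[0,1]$.
- Agent 1 sends a weight $p\in[0,1]$.

Let $C_i=\pi_k(\hat x)$ if $i$ passes and $C_i=\rho_i(\hat x)$ otherwise. Let $C=\frac1{I+1}\sum_{i=0}^IC_i$. The action is
$$(1-p)\,C+p\,\beta(m^\beta),$$
with three additional kinds of penalty. To define them, let $B$ bound all differences in agent 1's utility among the values of $C$ and $\beta$.

- Agent $i\in\{1,2\}$ pays $1$ if $f_i=0$ and some other player challenges.
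- Agent 3 pays $(r-\max\{f_1,f_2\})^2$.
- Agent 1 pays $(B+1)p+K\max\{r-p,0\}$, where $K=(2B+2)/\min_xF(x)$.

This mechanism is continuous. Against $\pi_{-k}$, let agents report truthfully, let everyone pass, set $f_1=f_2=r=p=0$, and fix any $m^\beta$. No additional penalty is paid. No joint change of report and challenge improves any term $C_i$ for the player who makes it, by incentive compatibility and the definition of challenges. Raising $p$ costs agent 1 more than it can yield. Thus $\pi_k\in E_k(\gamma_k,\pi_{-k})$.

Now take any equilibrium against any $\pi'_{-k}$.

*The weight is constant.* Agent 3's forecast affects her only through her quadratic penalty. Hence type $x_3$ sends
$$r(x_3)=\Pr(\max\{f_1,f_2\}=1\mid x_3)$$
with probability one. Let $\bar r=\max_{x_3}r(x_3)$. Every type of agent 1 assigns probability at least $\min_xF(x)$ to $r=\bar r$. Whatever her other message components are, her utility is therefore strictly increasing in $p$ below $\bar r$ and strictly decreasing above it. So $p=\bar r$ with probability one. If $p>0$, the components $m^\beta$ must form an equilibrium of $\beta$, and they induce $\mu$.

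*Any challenge causes full punishment.* Suppose some player challenges with positive probability. At least one of agents 1 and 2 is a different player. By full support, all her types assign positive probability to a challenge by another player. Her flag affects her only through her flag penalty, so all her types send the flag $1$. Hence $\bar r=1$, and the outcome is $\mu$ apart from penalties.

*If $p<1$, nothing is noticed.* In this case everyone passes. Let $\sigma$ describe the type reports. Type $x_i$ could add a challenge $\rho\in\bar L_i$ and leave the rest of her message unchanged. Her additional penalties would stay the same, and her utility would change by
$$\frac{1-p}{I+1}\big[U_{ik}(\rho\sigma\mid x_i)-U_{ik}(\pi_k\sigma\mid x_i)\big].$$
Thus (1) holds on $\bar L_i$.

For a general $\rho\in L_i$, let $\rho^\circ=\sum_{\hat x_i}\sigma_i(\hat x_i\mid x_i)\,\pi_k(\hat x_i,\cdot)$. Incentive compatibility gives $\rho^\circ\in L_i$, and $\rho^\circ$ satisfies (1) with equality at $x_i$. For small $\lambda>0$ we have $(1-\lambda)\rho^\circ+\lambda\rho\in\bar L_i$, so $\rho$ satisfies (1) at $x_i$ as well.

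Likewise, the principal's option to challenge gives (2) on $\bar L_0$. This implies (2) on $L_0$, since penalties do not affect him. ∎

I call $\gamma_k$ the *alarm mechanism* with punishment $\mu$.

## 5 Strongly robust PBE allocations

### 5.1 Two principals

Let $J=2$, and let $k$ denote the rival of $j$. Define
$$W_j=\min_{\mu\in\Pi_k^M}\ \max_{\pi_j\in\Pi_j^B}V_j(\pi_j,\mu).\tag{3}$$
The lottery parts of $\Pi_k^M$ and $\Pi_j^B$ are nonempty bounded projections of polyhedra. The extrema are therefore attained, and the minimax theorem allows their order to be exchanged.

If any two types of an agent rank constant actions of $k$ differently, then $\Pi_k^M=\Pi_k^B$ and $W_j=\underline V_j$. In general $W_j$ can be larger. Suppose that the only private information is a fair coin that one agent sees and no agent cares about. Let $k$'s decision be a guess of the coin, and let $j$ earn $1$ if the guess is wrong and $0$ otherwise. Then $\underline V_j=0$ and $W_j=1/2$.

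**Definition 3.** An allocation $\pi\in\Pi^B$ is *immune to unnoticed deviations* if, for each $j$,
$$V_j(\pi_j',\pi_k\sigma)\le V_j(\pi)$$
whenever $\pi'_j\in\Pi_j^B$ and $(\sigma,\pi'_j)$ is unnoticed by $k$ at $\pi$. Let $\Pi^N$ be the set of such allocations.

**Theorem 1.** With two principals,
$$\{\pi\in\Pi^N:V_j(\pi)>W_j\text{ for }j=1,2\}\ \subseteq\ \Pi^*_{SR}\ \subseteq\ \{\pi\in\Pi^N:V_j(\pi)\ge W_j\text{ for }j=1,2\}.$$
If a constant direct mechanism attains the minimum in (3) for $j$, the strict inequality for $j$ can be replaced by a weak one.

**Proof.** Let $\pi\in\Pi^*_{SR}$, and take $\gamma$ from Lemma 1. If $\pi'_j\in\Pi_j^B$ and $(\sigma,\pi_j')$ is unnoticed, Lemma 2 gives $\pi_k\sigma\in E_k(\gamma_k,\pi_j')$. Lemma 1(b) then shows that $\pi\in\Pi^N$.

By the minimax theorem, some $\pi'_j\in\Pi_j^B$ yields at least $W_j$ against every member of $\Pi_k^M$. By Lemma 3(i), one such member belongs to $E_k(\gamma_k,\pi_j')$. Hence $V_j(\pi)\ge W_j$.

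Conversely, let $\pi\in\Pi^N$. If $V_j(\pi)>W_j$, Lemma 3(ii) provides a direct mechanism $\mu_k$ that can be forced and satisfies
$$\max_{\pi_j'\in\Pi_j^B}V_j(\pi'_j,\mu_k)\le V_j(\pi).$$
If (3) has a constant minimizer, that minimizer serves as $\mu_k$ even when $V_j(\pi)=W_j$.

Let each principal $k$ offer the alarm mechanism with punishment $\mu_k$. Lemma 1(a) holds by Proposition 2. For any $\pi'$ as in Lemma 1(b), the utility $V_j(\pi')$ is either $V_j(\pi_j',\mu_k)$ or
$$(1-p)V_j(\pi_j',\pi_k\sigma)+pV_j(\pi_j',\mu_k)$$
with $(\sigma,\pi_j')$ unnoticed. Neither exceeds $V_j(\pi)$. ∎

Neither $\Pi^N$ nor $W_j$ refers to indirect mechanisms. Under complete information, a single challenge can detect all profitable deviations at once.

**Corollary 1.** With two principals and complete information, $\pi\in\Pi^*_{SR}$ if and only if, for each $j$,

(i) $V_j(\pi)\ge\underline V_j$;

(ii) there are $\lambda\ge0$ and $\rho_k\in\Delta(Y_k)$ with $V_k(\rho_k,\pi_j)\le V_k(\pi)$ such that
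$$V_j(y_j,\pi_k)-V_j(\pi)\ \le\ \lambda\,\big[V_k(\rho_k,y_j)-V_k(\pi_k,y_j)\big]\quad\text{for all }y_j\in Y_j.\tag{4}$$

Every such allocation can be supported by mechanisms in which each principal has only two messages.

**Proof.** All direct mechanisms are constant, so $W_j=\underline V_j$ and Theorem 1 gives an equality. It remains to show that (ii) is equivalent to $\pi\in\Pi^N$.

The lottery parts of $k$'s own challenges form a polytope. Let $\rho^1,\dots,\rho^n$ be its vertices, and define on $\Delta(Y_j)$
$$D^\ell(y)=V_k(\rho^\ell,y)-V_k(\pi_k,y),\qquad G(y)=V_j(y,\pi_k)-V_j(\pi).$$
Immunity says that $G(y)\le0$ whenever $D^\ell(y)\le0$ for all $\ell$. By Farkas' lemma, this holds exactly when $G\le\sum_\ell\lambda_\ell D^\ell$ for some $\lambda_\ell\ge0$. Take $\lambda=\sum_\ell\lambda_\ell$ and $\rho_k=\sum_\ell\lambda_\ell\rho^\ell/\lambda$, or any vertex if $\lambda=0$. This gives (ii). Conversely, (ii) implies immunity directly.

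Finally, in the alarm mechanism allow principal $k$ only to pass or to name $\rho_k$. The proof of Proposition 2 shows that $p<1$ implies $V_k(\rho_k,\pi_j')\le V_k(\pi_k,\pi_j')$. By (4), this implies $G(\pi'_j)\le0$, which is all that the proof of Theorem 1 needs. ∎

### 5.2 Prices and quantities

Let information be complete, and let the principals be $J\ge2$ firms. Firm $k$ chooses $z_k$ from a finite set $Z_k\subset\mathbb R_+$ and burns $b_k\in\{0,\bar b\}$. Its utility is
$$P_k\Big(z_k,\sum_{l\ne k}z_l\Big)-b_k,\qquad P_k(z,S)=g_k(z)+\theta zS,$$
where $g_k$ is concave and $\bar b$ exceeds every difference between feasible profits. Differentiated price competition with linear demand is a case with $\theta>0$. Cournot competition with linear demand is a case with $\theta<0$.

A *collusive price profile* is a deterministic allocation, without burning, at which every firm would strictly gain from some lower price. A firm *restricts output* at an allocation if it would strictly gain from some action with a higher mean of $z_k$.

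**Theorem 2.** In this oligopoly:

(i) If $\theta>0$, a collusive price profile $\pi$ is strongly robust if and only if $V_j(\pi)\ge\underline V_j$ for all $j$.

(ii) If $\theta<0$, no allocation at which all firms restrict output is strongly robust, even if it involves randomization or burning.

**Proof.** We may take $g_k$ to be affine between adjacent points of $Z_k$. An action with mean $s_k$ yields $P_k(s_k,S_k)$ minus a nonnegative *waste*, where $S_k$ is the sum of the rivals' means. The waste depends only on the firm's own action. Any feasible mean can be reached without waste by mixing adjacent points and burning nothing.

(i) For necessity, let $j$ offer a mechanism in which his own message selects any lottery. In a continuation equilibrium he best responds to his rivals' actions, so he obtains at least $\underline V_j$.

For sufficiency, let $z^*$ be the price profile and $S_k^*=\sum_{l\ne k}z_l^*$. Each firm offers the alarm mechanism whose punishment is its lowest price without burning. Take $\pi'$ as in Lemma 1(b), with deviator $j$. By Proposition 2, $s_k\le z_k^*$ for all $k\ne j$.

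If $s_j\ge z_j^*$, then
$$V_j(\pi')\le P_j(s_j,S_j^*)\le P_j(z_j^*,S_j^*).$$
The second inequality follows from concavity, since some price below $z_j^*$ is better than $z_j^*$.

If $s_j<z_j^*$, then $S_k<S_k^*$ for every $k\ne j$. Firm $k$ has a challenge that sets a profitable price $z_k'<z_k^*$ and burns exactly the gain in expectation. Against $\pi'_{-k}$, this challenge beats $\pi_k$ by
$$\theta(z_k'-z_k^*)(S_k-S_k^*)>0.$$
Every rival therefore notices, and by Proposition 2 it charges its lowest price. These prices hold $j$ to $\underline V_j$.

(ii) Suppose $\pi\in\Pi^*_{SR}$ has means $s_k$ and all firms restrict output. By Lemmas 1 and 2, a unilateral change of action that no rival notices cannot be profitable. Removing waste while keeping the mean leaves rivals' utilities unchanged, so $\pi$ has no waste. It follows that the right derivative $m_k$ of $P_k(\cdot,S_k)$ at $s_k$ is positive for every $k$.

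Let firm $j$ raise its mean by $\delta>0$ without waste. Take $\delta$ so small that this is profitable and $|\theta|\delta<\min_km_k$. Consider a challenge of a rival $k$ with mean $s$. By concavity, its advantage over $\pi_k$ before the deviation is some
$$D\le\min\{0,\,m_k(s-s_k)\}.$$
After the deviation, the advantage is $D+\theta\delta(s-s_k)$. If $s\ge s_k$, this is at most $D\le0$. If $s<s_k$, it is at most $(m_k+\theta\delta)(s-s_k)\le0$. No rival notices the deviation, a contradiction. ∎

A price cut strengthens a rival's own temptation to cheat, and a suitably priced option detects this. A small increase in output weakens the rival's temptation, and no mechanism can be relied on to detect that.

### 5.3 Three principals

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. By the Tarski–Seidenberg theorem, quantifying over finitely many real variables preserves this property. Han's set of BIC allocations above the minmax values is therefore semialgebraic, as are the two bounding sets in Theorem 1.

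With three principals, the two rivals of a deviator may notice different things. If one fails to punish some deviation, the other must punish it. This fixes the second rival's behavior after another deviation that looks the same to him, which in turn constrains the first. The chain need not end.

**Theorem 3.** There is a game with three principals and complete information in which $\Pi^*_{SR}$ is not semialgebraic.

**Proof.** *The game.* Agents have arbitrary separable utilities. There are four labels $\ell\in\{0,1,2,3\}$, counted modulo 4. Principal 1 owns the odd labels and principal 2 the even ones. For $k=1,2$, let $T_k$ be the set of pairs $(\ell,\omega)$ with $\ell$ owned by $k$ and $\omega\in\{0,1\}$. Let $[\ell,z]\in\Delta(T_k)$ put probability $z$ on $(\ell,1)$ and $1-z$ on $(\ell,0)$.

A decision of principal $k\in\{1,2\}$ consists of seven bits: $q_\alpha$ for each $\alpha\in T_k$, $\phi_\ell$ for each of his two labels, and $\chi_k$. Principals' utilities will depend only on the means of these bits, which I denote by the same symbols. When I specify means, the bits are drawn independently.

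Each decision of principal 3 determines vectors $s_k\in\Delta(T_k)$ for $k=1,2$ and a number $e\in\{0,1\}$. The utility of principal $k\in\{1,2\}$ is
$$\sum_{\alpha\in T_k}q_\alpha s_k(\alpha)-e .$$
When principal 3 randomizes, $s_k$ denotes the mean vector. He has two kinds of decision.

- A *link* $(\ell,\omega)$, with $\omega\in\{0,1\}$, assigns $[\ell,\omega]$ to the owner of $\ell$ and $[\ell+1,\omega/2]$ to the other principal, and sets $e=0$. It gives principal 3 the utility $\phi_{\ell+1}-5\phi_\ell$.
- A *home* decision $(\omega,\xi,e)$ has $\omega,e\in\{0,1\}$, and $\xi\in\mathbb R^{T_1\cup T_2}$ is zero or a signed coordinate vector. It assigns $s_1=[3,\omega]$ and $s_2=[0,1]$. It gives principal 3 the utility $\sum_\alpha\xi_\alpha(q_\alpha-\frac12)-5(\chi_1+\chi_2)$.

For $z,\varepsilon\in(0,1]$, define an allocation $\pi(z,\varepsilon)$ without penalties. Principal 3 stays home, with $\xi=0$, $e=0$ and $\Pr(\omega=1)=z$. The others choose
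$$q\equiv\tfrac12,\qquad \chi_1=\chi_2=0,\qquad(\phi_0,\phi_1,\phi_2,\phi_3)=(0,1,1,\varepsilon).$$
The principals' utilities are $(\frac12,\frac12,0)$. I claim that
$$\{z\in(0,1]:\pi(z,\varepsilon)\in\Pi^*_{SR}\text{ for some }\varepsilon\in(0,1]\}=(0,1]\setminus\{2^{-3},2^{-7},2^{-11},\dots\}.\tag{5}$$
The map $(z,\varepsilon)\mapsto\pi(z,\varepsilon)$ is affine, and the right side is not a finite union of points and intervals. So (5) proves the theorem.

*The excluded points.* Let $s^n=[n\bmod4,\,2^{-n}]$ for $n\ge0$. Suppose $\gamma$ supports $\pi(z,\varepsilon)$ as in Lemma 1. For $k=1,2$, the set $E_k(\gamma_k,\pi'_{-k})$ depends on $\pi'_{-k}$ only through $s_k$. Write it as $E(s_k)$.

The set $E(s^0)$ contains principal 2's equilibrium action, which has $\phi_0=0$. Suppose that $E(s^n)$ contains an action with $\phi_n=0$. Principal 3 can mix the two links with label $n$ so as to assign $s^n$ and $s^{n+1}$. Lemma 1(b) then implies that every action in the nonempty set $E(s^{n+1})$ has $\phi_{n+1}=0$. By induction, this holds for all $n\ge0$.

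Principal 1's equilibrium action belongs to $E([3,z])$ and has $\phi_3=\varepsilon>0$. Hence $[3,z]$ is not one of the $s^n$.

*The remaining points.* Let $z$ belong to the right side of (5). Let $d$ be total variation distance, and put
$$\Omega_\ell=\{s^n:n\equiv\ell \bmod 4\},\qquad s_1^*=[3,z],\qquad s_2^*=[0,1],\qquad \varepsilon=d(s_1^*,\Omega_3)>0.$$
Principal $k\in\{1,2\}$ offers a mechanism in which only he sends a message, $\hat s\in\Delta(T_k)$. It imposes no penalties and sets
$$\phi_\ell=d(\hat s,\Omega_\ell),\qquad \chi_k=d(\hat s,s_k^*),\qquad q_\alpha=\tfrac12+\tfrac1{12}\big(\kappa_\alpha(\hat s)-\kappa_\alpha(s_k^*)\big),$$
where $\kappa_\alpha(s)=2s(\alpha)-\|s\|_2^2$ is the quadratic scoring rule. Since $|\kappa_\alpha(s)-\kappa_\alpha(s')|\le6d(s,s')$, we have $|q_\alpha-\frac12|\le\chi_k/2$, so the action is feasible. Principal $k$'s utility is a term independent of $\hat s$ minus $\|\hat s-s_k\|_2^2/12$. He therefore always reports $\hat s=s_k$.

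Principal 3 offers the alarm mechanism whose punishment is a home decision with $e=1$. These three mechanisms satisfy Lemma 1(a).

Suppose principal 1 or 2 deviates. Replacing $\xi=0$ by any signed coordinate vector is a challenge for principal 3. Hence he notices unless $q\equiv\frac12$. If he notices, $e=1$ and the deviator gets at most $0$. If $q\equiv\frac12$, the deviator gets at most $\frac12$.

Suppose principal 3 deviates. Let $\lambda_\ell$ be the probability of links with label $\ell$, and let $\nu=1-\sum_\ell\lambda_\ell$ be the probability of home decisions. If $\lambda_\ell>0$, let $\bar\omega$ be the mean of $\omega$ on those links. The two assigned vectors are within $1-\lambda_\ell$ of $[\ell,\bar\omega]$ and $[\ell+1,\bar\omega/2]$, respectively. Since $d([\ell+1,\bar\omega/2],\Omega_{\ell+1})\le d([\ell,\bar\omega],\Omega_\ell)$, we obtain
$$\phi_{\ell+1}\le\phi_\ell+2(1-\lambda_\ell).\tag{6}$$

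Links with label $\ell+1$ or $\ell+2$ assign the owner of $\ell$ a vector supported on label $\ell+2$. Thus $\phi_\ell\ge\lambda_{\ell+1}+\lambda_{\ell+2}$, and
$$\Phi:=\sum_\ell\lambda_\ell\phi_\ell\ \ge\ \sum_{\ell<m}\lambda_\ell\lambda_m .$$
By (6), the links contribute to principal 3's utility at most
$$-4\Phi+2\sum_\ell\lambda_\ell(1-\lambda_\ell)=-4\Phi+4\sum_{\ell<m}\lambda_\ell\lambda_m+2\nu(1-\nu)\ \le\ 2\nu(1-\nu).$$

Finally, the mass of $s_1$ on label 1 gives $\chi_1\ge\lambda_0+\lambda_1$. The mass of $s_2$ outside the point $(0,1)$ gives $\chi_2\ge\lambda_1+\lambda_2+\lambda_3/2$. Hence $\chi_1+\chi_2\ge(1-\nu)/2$. Using the bound on $|q_\alpha-\frac12|$, the home decisions contribute at most
$$-4\nu(\chi_1+\chi_2)\le-2\nu(1-\nu).$$
Principal 3's total utility is at most $0$. Lemma 1(b) holds, and (5) follows. ∎

Every $\pi(z,\varepsilon)$ gives each principal strictly more than his minmax value. The choice $e=1$ holds principals 1 and 2 to at most $0$. The choices $\phi\equiv\chi\equiv1$ and $q\equiv\frac12$ hold principal 3 to at most $-4$. All these allocations are therefore supported in robust PBE by Han's deviator-reporting mechanisms, and the gaps in (5) are due to strong robustness alone.

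## 6 Discussion

A principal's message to himself can make a threat effective in every continuation equilibrium. Which deviations it deters depends on how they affect his ranking of his own actions.

### 6.1 Standard mechanisms and unobserved offers

Theorem 1 also applies to the standard competing mechanism game once (2) is deleted from Definition 2. For a standard mechanism, the proof of Lemma 2 does not use (2). Removing the principal's challenges makes the alarm mechanism standard, and the rest of the proof is unchanged.

Han (2023) remarks that it makes no difference to the equilibrium allocations whether principals see one another's offers. This does not extend to strong robustness. If offers are hidden from rivals, the non-deviators' own messages stay fixed after a deviation. By separability, the agents may then communicate with them as before. The proof of Proposition 1 applies, and only allocations in $\Pi_B^*$ can survive. The price collusion in Theorem 2 thus requires both a message to oneself and public offers.

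### 6.2 Limits of the analysis

Under incomplete information, Theorem 1 does not settle the tie $V_j(\pi)=W_j$ when (3) has no constant minimizer. The necessity of the bound $W_j$ uses the compactness and continuity of mechanisms, which exclude devices such as integer games.

The alarm mechanism adds no penalties on the equilibrium path, but it may need large ones off the path. Agents 1 and 2 also use the flag $0$ on the path, although it is weakly dominated, as Definition 1 permits. I have not established the characterization for small penalties, for undominated strategies, or for agents who may refuse to participate.
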